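# The Limits of Private Sketching: Optimality of Polynomial Surrogates via Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Gaussian sketch can be published once under differential privacy and then used to evaluate the squared loss of any linear model. Other losses, such as the logistic loss, are usually first replaced by a polynomial. We prove that this step is essentially unavoidable. Under the Learning with Errors (LWE) assumption, a loss has efficient and accurate private sketches if and only if it is a polynomial. Under subexponential LWE, the best efficient error for every Lipschitz loss is governed by its best approximation by polynomials of polylogarithmic degree. The lower bounds allow any output format. For logistic regression with $n$ records, the optimal efficient error decays as $(\log n)^{-\Theta(1)}$, although inefficient mechanisms achieve a polynomial rate.

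## 1 Introduction

Sensitive data are often analyzed many times, by people who were not involved in collecting them. Under *Differential Privacy* (DP) (Dwork et al., 2006), each new access to the data spends part of a fixed budget. It is therefore attractive to publish a single private summary from which any model can later be scored or fitted.

For least squares, Gaussian sketching provides such a summary (Blocki et al., 2012; Sheffet, 2017). Lev et al. (2025) gave a tight privacy analysis of the Gaussian mixing mechanism (GaussMix), which publishes $\mathsf SX+\sigma\xi$ for Gaussian matrices $\mathsf S$ and $\xi$. They also applied it to logistic regression through a quadratic surrogate, whose approximation error remains in their utility bound. They closed by asking which other learning problems can be handled in this way.

We study this question for all efficient mechanisms. Given rows $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and a loss $\ell$, the goal is to publish a private summary from which one can estimate

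$$L_X(\theta):=\frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle)$$

at any $\theta$ in a given ball. Labels are absorbed into the rows.

**Intuition for the lower bound.** If $\ell$ is far from low-degree polynomials, a signed combination of its shifts detects whether a row lies on a given hyperplane. An accurate summary must then respond to such incidences, so some single row has influence at least $\Omega(1/n)$ on the answer. This is harmless for one hyperplane. Using LWE, we hide exponentially many hyperplanes that ask the same question of all the other rows, but ask this row for different parities of a secret string. An efficient mechanism cannot tell these hyperplanes apart, so the row influences all of them. Together, these small influences reveal the string.

**Contributions.**

- **Optimality of Polynomial Surrogates.** Let $E_D(\ell;a)$ be the error of the best uniform approximation of $\ell$ on $[-a,a]$ by a polynomial of degree at most $D$. Assume subexponential LWE, and let $\alpha^*$ be the least error of an efficient private summary over $\|\theta\|\le1$. For every $1$-Lipschitz $\ell$,
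$$\frac{E_\Lambda\big(\ell;1-\frac1{\log n}\big)}{\Lambda}-\frac2n\;\le\;\alpha^*\;\le\;E_{\Omega(\log\varepsilon n)}(\ell;1)+\frac{18}{(\varepsilon n)^{1/5}},$$
where $\Lambda=(\log n)^{O(1)}$ and $d\ge\Lambda$. The lower bound is our main result.

- **A Dichotomy for Losses.** Under polynomial LWE, the losses that can be privately sketched with polynomial time and data are exactly the polynomials. In particular, efficient private $\ell_p$ subspace sketches exist exactly when $p$ is an even integer.

- **Inapproximability of Logistic Regression.** Under subexponential LWE, no efficient private summary of the logistic or hinge loss improves on the trivial guarantee by more than a polylogarithmic factor. This holds even with multiplicative error, and even if the summary is used only to fit a one-parameter model.

**Organization of the Paper.** Sections 2 and 3 give related work and definitions. Section 4 contains the lower bound and the complementary algorithms. Section 5 applies them to specific losses. Full proofs are in the appendices.

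## 2 Related Work

Recent work on Gaussian mixing improves its accuracy and speed for least squares (Lev et al., 2026a,b). Polynomial surrogates have long been used for generalized linear models (Zhang et al., 2012; Huggins et al., 2017) and for private query release (Thaler et al., 2012). Without a bound on running time, far richer query families can be released (Blum et al., 2013).

Known computational lower bounds are of two kinds. The first kind treats natural queries but restricts the output, either to synthetic data (Ullman and Vadhan, 2011) or to a coreset (Ghazi et al., 2026). The second kind allows any output, but its queries are the decryption circuits of a traitor-tracing scheme (Dwork et al., 2009; Ullman, 2013; Kowalczyk et al., 2018). Obtaining both features at once is a long-standing challenge; see Vadhan (2017). Unconditional barriers are known in restricted models, such as statistical queries (Gupta et al., 2011) and non-interactive local privacy (Dagan and Feldman, 2020).

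Our proof draws on several earlier ideas. Kowalczyk et al. (2018) derive hardness of privacy from functional encryption that is secure for a bounded number of queries. Our hard dataset is a variant of LWE-based inner-product encryption (Abdalla et al., 2015; Agrawal et al., 2016), and our attack looks for a large Fourier coefficient, as in Goldreich and Levin (1989). LWE gives hardness of agnostic learning for halfspaces and ReLUs (Tiegel, 2023; Diakonikolas et al., 2023), and approximation duality gives statistical query lower bounds for such problems (Diakonikolas et al., 2021). Those results say that a good $\theta$ is hard to find. They do not give our theorem, because here $\theta$ is handed to the user of the summary, and the task is trivial without privacy.

## 3 Preliminaries

**Basic Notation.** Norms are Euclidean, and all data rows have norm at most $1$. A loss is *normalized* if it is $1$-Lipschitz on $[-1,1]$ and $\ell(0)=0$. Circuits may be randomized and non-uniform. Real inputs are rounded toward zero to $n$ binary places. In our constructions this changes inner products of unit-ball vectors by $2^{-\Omega(n)}$. The estimates have room for this error, and we suppress it.

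**Differential Privacy.** As in Lev et al. (2025), two datasets are neighbors if one is obtained from the other by replacing a row with zero. Our lower bounds therefore also hold for replacement neighbors.

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in S)\le e^\varepsilon\Pr(\mathcal M(X')\in S)+\delta$ for all neighbors $X,X'$ and all events $S$.

Integrating over level sets gives, for every function $g$ with values in $[0,1]$,

$$\mathbb E\,g(\mathcal M(X))\le e^\varepsilon\,\mathbb E\,g(\mathcal M(X'))+\delta.\tag{1}$$

**Definition 2** (Sketch). A *sketch of size $T$* consists of a mechanism $\mathcal M$ and an evaluator that maps $(\mathcal M(X),\theta)$ to a number $\widehat L(\theta)$. Both are circuits of size at most $T$. The sketch is private if $\mathcal M$ is. Its *error at radius $B$* is

$$\sup_X\ \sup_{\|\theta\|\le B}\ \mathbb E\,\big|\widehat L(\theta)-L_X(\theta)\big|.$$

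The radius is $1$ unless stated otherwise. We ask for accuracy at each $\theta$ separately, which makes lower bounds stronger.

**Learning with Errors.** Let $q=8m^2$. Let $\chi$ be the law of $\mathcal N(0,m)$ rounded to the nearest integer and conditioned to lie in $[-m,m]$. An LWE sample with secret $r\in\mathbb Z_q^m$ is $(a,\langle a,r\rangle+\xi \bmod q)$, with $a$ uniform in $\mathbb Z_q^m$ and $\xi\sim\chi$.

**Definition 3** (Regev, 2009). $\mathrm{LWE}_m$ is *$T$-hard* if no circuit of size $T$ distinguishes $T$ samples with a common uniform secret from $T$ uniform pairs with advantage above $1/T$.

*Polynomial LWE* asserts $m^k$-hardness for every $k$ and all large $m$. *Subexponential LWE* asserts $2^{m^\zeta}$-hardness for some $\zeta\in(0,1)$ and all large $m$. They follow from the corresponding quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

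**Polynomial Approximation.** We use three classical facts (Cheney, 1966).

- *Duality.* For continuous $f$, there are points $s_0,\dots,s_{D+1}\in[-a,a]$ and weights with $\sum_k|\mu_k|=1$ such that $\sum_k\mu_kf(s_k)=E_D(f;a)$, while $\sum_k\mu_kP(s_k)=0$ whenever $\deg P\le D$.
- *Jackson's inequalities.* If $a\le1$, $D\ge2k$ and $f\in C^k[-a,a]$, then $E_D(f;a)\le(\pi/D)^k\|f^{(k)}\|_\infty$. If $f$ is $1$-Lipschitz, then $E_D(f;1)\le\pi/(2D+2)$.
- *Markov's inequality.* If $\deg P\le D$, then $\|P'\|_\infty\le (D^2/a)\|P\|_\infty$ on $[-a,a]$.

## 4 Hardness Analysis of Private Sketches

Fix a sufficiently large absolute integer constant $C$. We work under the following conditions, for an integer $m\ge2$.

- (**A**₁) *Dimensions:* $m\ge C\log n$ and $n,d\ge m^C$.
- (**A**₂) *Privacy:* $\varepsilon\le m/4$ and $\delta\le1/(10n)$.
- (**A**₃) *Hardness:* $T\ge nd$, and $\mathrm{LWE}_m$ is $T^C$-hard.

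When $n$, $d$ and $T$ are polynomially related, polynomial LWE lets $m$ be an arbitrarily small power of $d$. Subexponential LWE lets $m$ be polylogarithmic. Set

$$R:=2mq^2=128m^5,\qquad \rho:=\frac1{4mR^3},\qquad d_0:=1+(2m+1)^2<d.$$

**Lemma 1.** *Assume (A₁)–(A₃), and let $n/3\le n'\le n$. There are distributions $\mathcal D_0,\mathcal D_1$ on pairs $(X,c)$, where $X$ has $n'$ rows in the unit ball of $\mathbb R^{d_0}$ and $c\in\mathbb Z_q^{2m}$, with the following properties.*

*(a) For $|s|\le1-1/m$ and $|h|\le1$, there is an explicit vector $\theta_c(s,h)$ in the unit ball, depending only on $(c,s,h)$, such that*
$$\langle x_j,\theta_c(s,h)\rangle=s+h\rho\tau_j^2\quad\text{for all }j.$$
*Here the $\tau_j$ are integers that do not depend on $(s,h)$, and $\rho\tau_j^2\le1/m$.*

*(b) Let $F$ be the fraction of rows with $\tau_j=0$. Under $\mathcal D_0$, always $F=0$. Under $\mathcal D_1$, $F\ge1/R$ with probability at least $0.95$.*

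*(c) For every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ and every test $\Phi$, both of size at most $T^{10}$,*
$$\Pr_{\mathcal D_1}\big(\Phi(\mathcal M(X),c)=1\big)-\Pr_{\mathcal D_0}\big(\Phi(\mathcal M(X),c)=1\big)\le\frac14.$$

The test knows $c$, so it could compute $F$ from the raw data. Part (c) says that no efficient private mechanism can pass this information on.

*Proof sketch.* Each row encodes a noisy linear equation modulo $q$ with secret $c$, shifted by $q/2$ times a bit. The bits are all $0$ under $\mathcal D_0$ and all $1$ under $\mathcal D_1$. If (c) fails, the bit of some row $i$ changes the acceptance probability by more than $1/(4n)$. We build a dataset with $2^m$ valid secrets $c_v$. Under $c_v$, row $i$ carries the bit $\langle u,v\rangle \bmod 2$ for a random string $u$, and the other rows carry fixed bits. By LWE, each single $c_v$ looks like an ordinary secret. The acceptance probability, as a function of $v$, thus has a large Fourier coefficient at $u$. Parseval's identity rules this out once row $i$ is removed, which contradicts privacy. See Appendix A. ∎

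**Theorem 1.** *Assume (A₁)–(A₃). For every normalized loss $\ell$, every $(\varepsilon,\delta)$-DP sketch of size $T$ has error at least*

$$\frac{E_{m^C}(\ell;1-1/m)}{m^C}-\frac2n.$$

*Proof sketch.* Query the sketch at $\theta_c(s,h)$ for a smoothly distributed $h$, and combine the answers over $s$ using the dual weights. A row with $\tau_j=0$ contributes exactly the approximation error. For any other row, averaging over $h$ smooths $\ell$, and the dual weights nearly annihilate the result. This estimates $F$, contradicting Lemma 1. See Appendix B. ∎

**Corollary 1.** *Under subexponential LWE there is a constant $C'$ for which the following holds, with $\Lambda=\lceil(\log n)^{C'}\rceil$. Consider any family of $(\log n,1/(10n))$-DP sketches for normalized losses, of size polynomial in $n$ and in dimension $d\ge\Lambda$. For all large $n$, the error is at least $E_\Lambda(\ell;1-1/\log n)/\Lambda-2/n$.*

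**Tightness of Bound.** A polynomial surrogate of logarithmic degree can be released efficiently in any dimension. The algorithm is a standard combination of random polynomial features (Kar and Karnick, 2012) and Laplace noise.

**Proposition 1.** *Let $1/n\le\varepsilon\le1$. For every normalized $\ell$ and every $D$, there is an $(\varepsilon,0)$-DP sketch of size $\operatorname{poly}(n,d,D)$ with error at most $E_D(\ell;1)+18\cdot9^D(\varepsilon n)^{-2/5}$.*

Taking $D=\lfloor\frac15\log_9(\varepsilon n)\rfloor$ gives the upper bound stated in the introduction. A restriction on $\delta$ like that in (A₂) is needed, since publishing $k$ random rows is $(0,k/n)$-DP and has error at most $1/\sqrt k$.

**Comparison to Inefficient Mechanisms.** The method of Blum et al. (2013) shows that the obstruction is computational.

**Proposition 2.** *For every normalized $\ell$ and $\varepsilon n\ge d$, some $(\varepsilon,0)$-DP mechanism outputs a dataset $Z$ with*
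$$\mathbb E\sup_{\|\theta\|\le1}|L_Z(\theta)-L_X(\theta)|=\widetilde O\big((d/\varepsilon n)^{1/3}\big).$$

Both propositions are proved in Appendix C.

## 5 Applications

### 5.1 A Dichotomy, and Differentially Private $\ell_p$ Regression

Call $\ell:\mathbb R\to\mathbb R$ *tame* if its Lipschitz constant on $[-B,B]$ grows at most polynomially in $B$. Call it *sketchable* if, whenever $n\ge\operatorname{poly}(d,B,1/\alpha)$, there is a $(1,1/(10n))$-DP sketch of size $\operatorname{poly}(n)$ with error at most $\alpha$ at radius $B$. The polynomials may depend on $\ell$.

**Theorem 2.** *Under polynomial LWE, a tame loss is sketchable if and only if it is a polynomial.*

This rules out the logistic, hinge, Huber, quantile and absolute losses. It also determines which $\ell_p$ losses admit the guarantee that Gaussian sketches give for $p=2$.

**Corollary 2.** *Assume polynomial LWE and fix $p\ge1$. There are $(1,1/(10n))$-DP sketches of size $\operatorname{poly}(n,d,1/\eta)$ whose estimates satisfy*

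$$\mathbb E\,\big|\widehat N(\theta)-\|X\theta\|_p^p\big|\le\eta\|X\theta\|_p^p+\operatorname{poly}(d,1/\eta,\log n)\,\|\theta\|^p$$

*for all $X$ and $\theta$, if and only if $p$ is an even integer.*

Both results are proved in Appendix D. Even integers are also exceptional for the space complexity of non-private subspace sketches (Li et al., 2020).

### 5.2 Differentially Private Logistic Regression

Now let $\ell$ be the logistic loss $\log(1+e^{-s})$ or the hinge loss $(1-s)_+$. Each row is a feature vector multiplied by its label. One might hope to avoid Theorem 1 by allowing a large multiplicative error. One might also ask only for constrained fits, as in the sketch-and-solve approach of Pilanci and Wainwright (2015). Neither relaxation helps.

**Theorem 3.** *Assume (A₁)–(A₃), and let $B\ge1$. Let $\mathcal M$ be an $(\varepsilon,\delta)$-DP mechanism of size $T$. Suppose that a circuit of size $T$, given $\mathcal M(X)$, performs one of the following tasks with probability at least $2/3$ for each dataset and each query.*

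*(i) Given $\|\theta\|\le B$, it outputs a value in $[L_X(\theta)/\kappa-\alpha,\ \kappa L_X(\theta)+\alpha]$, where $\kappa,\alpha\ge1$. Then $\kappa\alpha\ge B/m^C$.*

*(ii) Given a line segment in the ball of radius $B$, it outputs a point of the segment whose loss is within $\alpha$ of the minimum over the segment. Then $\alpha\ge B/m^C-1$.*

*(iii) Given $\theta$, it estimates the fraction of rows with $\langle x_i,\theta\rangle<0$ to within $\alpha$. Then $\alpha\ge1/m^C$.*

The proof is in Appendix E. Always answering zero achieves (i) with $\kappa\alpha=B+1$, and an arbitrary point achieves (ii) with $\alpha=B+1$. So efficient private mechanisms gain at most a factor of about $m^C$ over ignoring the data.

Under subexponential LWE, $m^C$ can be taken polylogarithmic in $n$. In the other direction, Proposition 1 and Jackson's inequality give error $O(B/\log\varepsilon n)$. Hence, for constant $\varepsilon$ and for $B$ and $d\le n$ above a fixed power of $\log n$, the optimal efficient error is

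$$B/(\log n)^{\Theta(1)}.$$

Inefficient mechanisms achieve $\widetilde O\big(B(d/n)^{1/3}\big)$.

Part (iii) concerns halfspace counting queries. To our knowledge, these are the first hardness results for natural query families that apply to all efficient private mechanisms, whatever their output format.

## 6 Discussion and Conclusion

Under LWE, the publish-once guarantee of Gaussian mixing extends to polynomial losses and to no other tame loss. The surrogate error in the logistic method of Lev et al. (2025) can be reduced by raising the degree. No efficient general-purpose sketch, however, does substantially better than a surrogate of polylogarithmic degree.

Our results concern summaries that must serve models or constraints chosen after publication. A single convex problem fixed in advance can still be solved privately and efficiently (Chaudhuri et al., 2011). The hard datasets are also worst-case, so distributional assumptions may allow better sketches.

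Two questions remain open. Our upper and lower bounds involve different powers of $\log n$, and we do not know the correct one. Corollary 2 also leaves open whether private $\ell_1$ sketches can be computed in polynomial time for each fixed $\eta$.

## Appendix A. Proof of Lemma 1

**Step 1: The distributions.** For $z\in\{0,1\}^{n'}$, define a distribution $\mathcal I(z)$ on a vector $c$ and records $(w_j,y_j)_{j\le n'}$ as follows. Draw $c,w_1,\dots,w_{n'}$ independently and uniformly from $\mathbb Z_q^{2m}$. Let each $e_j$ be a sum of $m$ fresh samples from $\chi$. Define $y_j\in\mathbb Z_q$ by

$$\langle w_j,c\rangle-y_j\equiv e_j+\tfrac q2z_j\pmod q.\tag{2}$$

Note that $|e_j|\le m^2=q/8$.

We turn each record $(w,y)$ into a row, independently and without using $c$. Represent residues by $0,\dots,q-1$. Draw $\omega_0$ uniformly from

$$\Omega:=\{k\in\{0,\dots,R-1\}:\ q/4<(k\bmod q)<3q/4\}.$$

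Put $\omega=(y+\omega_0)\bmod R$, and form the integer vectors $\bar x=(w,\omega)$ and $\bar c=(c,-1)$. Then $\|\bar x\|^2\le2R^2$ and $\|\bar c\|^2\le2R$. Define

$$x=\left(\sqrt{1-\tfrac1m},\ \frac{\bar x\otimes\bar x}{2R^2\sqrt m}\right),\qquad 
\theta_c(s,h)=\left(\frac{s}{\sqrt{1-1/m}},\ \frac{h\,\bar c\otimes\bar c}{2R\sqrt m}\right).\tag{3}$$

Both vectors lie in the unit ball. Their inner product is $s+h\rho\tau^2$, where $\tau=\langle w,c\rangle-\omega$ is computed over the integers. Both $\langle w,c\rangle$ and $\omega$ lie in $[0,R)$, so $|\tau|<R$ and $\rho\tau^2\le1/m$. This proves (a).

Let $\mathcal D_0$ and $\mathcal D_1$ be the distributions obtained from $z=0^{n'}$ and $z=1^{n'}$. We have $\tau=0$ exactly when $\omega_0=(\langle w,c\rangle-y)\bmod R$. Since $q$ divides $R$, equation (2) shows that this number lies in $\Omega$ exactly when the record's bit is $1$.

Thus $F=0$ under $\mathcal D_0$. Under $\mathcal D_1$, the count $n'F$ is binomial with success probability $1/|\Omega|\ge2/R$. A Chernoff bound gives $\Pr(F<1/R)\le e^{-n'/(4R)}\le0.05$. This proves (b).

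**Step 2: Records with many secrets.** Draw a key consisting of independent uniform vectors $r_1,\dots,r_m\in\mathbb Z_q^m$ and $t\in\mathbb Z_q^{2m}$. All records use this key, and their entries are computed modulo $q$.

To encode a message $(u_0,u)\in\{0,1\}\times\{0,1\}^m$, draw a fresh uniform $a\in\mathbb Z_q^m$ and fresh $\xi_{l,0},\xi_{l,1}\sim\chi$ for $l\le m$. Output $(w,y)$, where $w=(a,b)$ and

$$b_l=\langle a,r_l\rangle+\xi_{l,0}+\xi_{l,1}+\tfrac q2u_l,\qquad 
y=\langle w,t\rangle+\sum_l\xi_{l,1}+\tfrac q2u_0.$$

For $v\in\{0,1\}^m$, let $c_v=t+\big(-\sum_lv_lr_l,\ v\big)$. Then

$$\begin{aligned}\langle w,c_v\rangle-y&=\sum_l\big(v_l\xi_{l,0}-(1-v_l)\xi_{l,1}\big)+\tfrac q2\big(\langle u,v\rangle-u_0\big)\\
&=\sum_l(2v_l-1)\,\xi_{l,1-v_l}+\tfrac q2\big(u_0+\langle u,v\rangle\big).\end{aligned}\tag{4}$$

The variables $\xi_{l,v_l}$ do not appear on the right-hand side. They will supply the LWE noise.

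**Step 3: Each secret looks ordinary.** Fix $n'$ messages and one $v$. Let $z_j=u_0+\langle u,v\rangle\bmod2$ for the $j$th message $(u_0,u)$. We claim that no circuit of size $T^{11}$ distinguishes the encoded records together with $c_v$ from $\mathcal I(z)$ with advantage above $\nu:=mT^{-C}$.

The vectors $w$ do not involve $t$. Hence $c_v$ is uniform and independent of all the $r_l$, $a$ and $\xi$. We can therefore generate the records and $c_v$ from the quantities

$$a,\qquad \beta_l:=\langle a,r_l\rangle+\xi_{l,v_l}\quad(l\le m),$$

given for each record, by the following procedure.

1. Draw $c_v$ uniformly.
2. For each record, draw the $\xi_{l,1-v_l}$ and set $b_l=\beta_l+\xi_{l,1-v_l}+\frac q2u_l$.
3. For each record, solve (4) for $y$.

Now replace the $\beta_l$ of all records by independent uniform residues, one index $l$ at a time. A distinguisher between consecutive hybrids gives an LWE distinguisher with $n'$ samples. It places its challenge at index $l$, uses uniform values at smaller indices, and draws its own secrets and noise at larger indices. It has size at most $T^C$, and its auxiliary randomness can be fixed by averaging. By (A₃), each of the $m$ replacements costs at most $T^{-C}$.

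In the last hybrid, the vectors $w$ are uniform and independent of $c_v$ and of all the $\xi_{l,1-v_l}$. Since $\chi$ is symmetric, the noise in (4) is distributed as a sum of $m$ samples from $\chi$. This hybrid is exactly $\mathcal I(z)$, which proves the claim.

**Step 4: Tracing one row.** Let $G(z)$ be the probability that $\Phi(\mathcal M(X),c)=1$ when the records and $c$ come from $\mathcal I(z)$ and the rows are built by (3). Let $\Delta$ be the difference in (c), and put $z^{(i)}=1^i0^{n'-i}$. There is an index $i$ with

$$\Delta_i:=G(z^{(i)})-G(z^{(i-1)})\ge\Delta/n'.$$

Draw a key and an independent uniform $u\in\{0,1\}^m$. Encode $(1,0)$ in the records before $i$, encode $(0,u)$ in record $i$, and encode $(0,0)$ in the records after $i$. Let $X$ be the resulting dataset of rows.

Under $c_v$, the bit vector is $z^{(i)}$ if $\langle u,v\rangle$ is odd and $z^{(i-1)}$ otherwise. Let $\bar G\in[0,1]$ be the mean of $G(z^{(i)})$ and $G(z^{(i-1)})$. By Step 3, for each fixed $u$ and $v$,

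$$\left|\Pr\big(\Phi(\mathcal M(X),c_v)=1\big)-\bar G+\frac{\Delta_i}2(-1)^{\langle u,v\rangle}\right|\le\nu.\tag{5}$$

For a given key and output $o$, define

$$f_o(v)=\Pr\big(\Phi(o,c_v)=1\big),\qquad \widehat f_o(u)=2^{-m}\sum_vf_o(v)(-1)^{\langle u,v\rangle},$$

where the probability is over the coins of $\Phi$. Multiply the expression inside (5) by $(-1)^{\langle u,v\rangle}$ and average over $u$ and $v$. This sign has mean $2^{-m}$, so

$$\mathbb E\,\big|\widehat f_{\mathcal M(X)}(u)\big|\ge\frac{\Delta_i}2-2^{-m}-\nu.\tag{6}$$

Let $X'$ be $X$ with row $i$ set to zero. The key and $\mathcal M(X')$ are jointly independent of $u$. Parseval's identity gives $\sum_u\widehat f_o(u)^2\le1$, so by Cauchy–Schwarz,

$$\mathbb E\,\big|\widehat f_{\mathcal M(X')}(u)\big|\le2^{-m/2}.\tag{7}$$

Condition on the key, $u$ and $X$. Apply (1) to $g(o)=|\widehat f_o(u)|\in[0,1]$, and average. With (6) and (7), this gives

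$$\Delta\le2n\big(\delta+\nu+2^{-m}+e^\varepsilon2^{-m/2}\big)\le\frac15+2n\big(mT^{-C}+2e^{-m/11}\big)\le\frac14.$$

The last two inequalities use (A₁)–(A₃). This proves (c). ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Let $D=m^C$ and $E=E_D(\ell;1-1/m)$, and let $(s_k,\mu_k)$ be the dual points and weights. Since $C$ is large, $D\ge7m/\rho$ and $m^C\ge40R$. Suppose for contradiction that the sketch has error $\alpha$ with

$$\alpha+\frac2n\le\frac E{40R}.\tag{8}$$

**Smoothing.** Let $H$ be the mean of $m$ independent uniform variables on $[-1,1]$. For $0\le a\le1/m$, define $\ell_a(s)=\mathbb E\,\ell(s+aH)$ on $|s|\le1-1/m$.

For $a>0$, this function is obtained from $\ell$ by $m$ moving averages of half-width $b=a/m$. The derivative of such an average of $f$ is $(f(s+b)-f(s-b))/(2b)$. Since $|\ell|\le1$, we get $\ell_a\in C^m$ and $\|\ell_a^{(m)}\|_\infty\le(m/a)^m$.

The dual weights annihilate polynomials of degree at most $D$. For $a\ge\rho$, Jackson's inequality therefore gives

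$$\Big|\sum_k\mu_k\ell_a(s_k)\Big|\le E_D(\ell_a;1-1/m)\le\Big(\frac{\pi m}{\rho D}\Big)^m\le2^{-m}.$$

For $a=0$, the sum equals $E$.

**Estimating $F$.** Take $(X,c)$ as in Lemma 1 with $n'=n$, padded with zeros to dimension $d$. Row $j$ corresponds to $a=\rho\tau_j^2$, which is either $0$ or in $[\rho,1/m]$. Hence

$$\Big|\,\mathbb E_H\sum_k\mu_kL_X\big(\theta_c(s_k,H)\big)-FE\,\Big|\le2^{-m}.$$

The test draws independent copies $H_1,\dots,H_{n^2}$ of $H$ and computes

$$W=\frac1{n^2}\sum_{l=1}^{n^2}\sum_k\mu_k\,\widehat L\big(\theta_c(s_k,H_l)\big).$$

Condition on $(X,c)$. The queries are then independent of the coins of the sketch. Replacing $\widehat L$ by $L_X$ thus changes $W$ by at most $\alpha$ in expected absolute value. After this replacement, $W$ is a mean of $n^2$ independent variables in $[-1,1]$, so its standard deviation is at most $1/n$. It follows that

$$\mathbb E\,|W-FE|\le\alpha+\frac1n+2^{-m}\le\alpha+\frac2n.$$

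The test accepts when $W\ge E/(2R)$. By (8), $|W-FE|<E/(2R)$ with probability at least $0.95$. By Lemma 1(b), the test accepts with probability at most $0.05$ under $\mathcal D_0$ and at least $0.9$ under $\mathcal D_1$.

The test makes $n^2(D+2)\le2n^3$ evaluations. With the dual points and weights hardwired, it has size at most $T^{10}$. This contradicts Lemma 1(c), so (8) is false and Theorem 1 follows.

For Corollary 1, let $\zeta$ be the exponent in the subexponential assumption, and take $m=\lceil(\log n)^{2/\zeta}\rceil$. Then $2^{m^\zeta}$ exceeds every polynomial in $n$. Choose $C'>2C/\zeta$. For large $n$, conditions (A₁)–(A₃) hold and $m^C\le\Lambda$. The claim follows because $E_D(\ell;a)$ is nonincreasing in $D$ and nondecreasing in $a$. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Proposition 1.** Let $P(s)=\sum_{j\le D}a_js^j$ be the best approximation to $\ell$ on $[-1,1]$. Then $|P|\le2$, so its Chebyshev coefficients are at most $4$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_j|a_j|\le6\cdot3^D$.

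Set $K=(\varepsilon n)^{1/5}$ and $N=\lceil(\varepsilon n)^{4/5}\rceil$. Draw independent uniform sign vectors $g_{b,l}\in\{\pm1\}^d$ for $b\le N$ and $l\le D$. Let $\psi_{b,j}(x)=\prod_{l\le j}\langle g_{b,l},x\rangle$. For $x$ and $\theta$ in the unit ball,

$$\mathbb E\,\psi_{b,j}(x)\psi_{b,j}(\theta)=\langle x,\theta\rangle^j,\qquad \mathbb E\,\psi_{b,j}(x)^4\le3^j.$$

The mechanism publishes the sign vectors and the numbers

$$V_{b,j}=\frac1n\sum_i\operatorname{clip}_{[-K,K]}\big(\psi_{b,j}(x_i)\big)+\operatorname{Lap}\Big(\frac{NDK}{\varepsilon n}\Big),\qquad b\le N,\ 1\le j\le D.$$

Zeroing a row changes each of the $ND$ averages by at most $K/n$, so the mechanism is $(\varepsilon,0)$-DP. The evaluator returns

$$a_0+\sum_{j=1}^Da_j\cdot\frac1N\sum_bV_{b,j}\,\psi_{b,j}(\theta).$$

For each $j$, the inner average estimates $\frac1n\sum_i\langle x_i,\theta\rangle^j$, with three sources of error.

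- The clipping bias is at most $\max_i\mathbb E\big[|\psi_{b,j}(x_i)|^3|\psi_{b,j}(\theta)|\big]/K^2\le3^D/K^2$.
- The standard deviation due to the features is at most $3^{D/2}/\sqrt N$.
- The standard deviation due to the Laplace noise is at most $\sqrt{2N}\,DK/(\varepsilon n)$.

Each is at most $3^D(\varepsilon n)^{-2/5}$. Multiplying their sum by $\sum_j|a_j|$ and adding $E_D(\ell;1)$ gives the bound. ∎

**Proposition 2.** By symmetrization and the contraction inequality, $k$ rows sampled from $X$ with replacement approximate $L_X$ uniformly on the unit ball, with expected error at most $4/\sqrt k$. Round these rows to a $k^{-1/2}$-net of the ball with at most $(3\sqrt k)^d$ points. This shows that some $k$-tuple $Z$ of net points has uniform error at most $5/\sqrt k$.

The score $\sup_\theta|L_Z(\theta)-L_X(\theta)|$ has sensitivity at most $1/n$. The exponential mechanism (McSherry and Talwar, 2007) over all $k$-tuples of net points therefore has expected error at most

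$$\frac5{\sqrt k}+\frac{2\big(kd\log(3\sqrt k)+1\big)}{\varepsilon n}.$$

Take $k=\lceil(\varepsilon n/d)^{2/3}\rceil$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 2

**Theorem 2.** By tameness, there are an integer $p\ge1$ and a constant $C_0$ such that, for $B\ge1$ and $M=C_0B^p$, the function $\ell^{B}(s)=(\ell(Bs)-\ell(0))/M$ is normalized. Sketching $\ell$ at radius $B$ with error $\alpha$ is the same as sketching $\ell^B$ at radius $1$ with error $\alpha/M$.

If $\ell$ is a polynomial, apply Proposition 1 with $D=\deg\ell$. The error is $O(B^pn^{-2/5})$, so $\ell$ is sketchable.

Suppose that $\ell$ is not a polynomial, and put $k=p+1$. A continuous function whose $k$th finite differences all vanish is a polynomial. So there are $s_0$ and $h>0$ with $c_1:=|\Delta_h^k\ell(s_0)|>0$, where $\Delta_h$ is the forward difference with step $h$.

Let $D=m^C$ and $B=D^{2k+1}$, and let $P$ be the best degree-$D$ approximation to $\ell$ on $[-B/2,B/2]$. On this interval $|P|=O(B^p)$. Applying Markov's inequality $k$ times gives

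$$\|P^{(k)}\|_\infty=O\big(B^p(2D^2/B)^k\big)=O(1/D).$$

For large $m$, the interval contains $[s_0,s_0+kh]$, and so

$$c_1\le2^kE_D(\ell;B/2)+h^k\|P^{(k)}\|_\infty.$$

Therefore $E_D(\ell;B/2)\ge c_2:=c_1/2^{k+1}$ for large $m$.

Assume that $\ell$ is sketchable. Take $d=m^C$ and $\alpha=c_2/(2m^C)$. Let $n$ be a sufficiently large polynomial in $m$. Then the promised sketch exists, $2M/n<\alpha$, and polynomial LWE gives (A₁)–(A₃) for large $m$. Theorem 1, applied to $\ell^B$, yields

$$\alpha\ge\frac{c_2}{m^C}-\frac{2M}n>\alpha,$$

a contradiction. ∎

**Corollary 2.** Suppose such sketches exist. Set $\eta=\alpha/(2B^p)$ and divide the estimate by $n$. The error at radius $B$ is at most $\alpha$ once $n\ge\operatorname{poly}(d,B,1/\alpha)$. So $|s|^p$ is sketchable. By Theorem 2 it is a polynomial, which means that $p$ is an even integer.

Conversely, let $p$ be even. The tensor $\sum_ix_i^{\otimes p}$ has $\ell_1$-sensitivity at most $d^{p/2}$. Add Laplace noise of this scale to each entry, and pair the result with $\theta^{\otimes p}$. This estimates $\|X\theta\|_p^p$ with expected error at most $\sqrt2\,d^{p/2}\|\theta\|^p$. ∎

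## Appendix E. Proof of Theorem 3

Take $(X,c)$ from Lemma 1, padded to dimension $d$. Put $\gamma=\rho/2$ and $\theta^+=B\,\theta_c(-\gamma,1)$. By Lemma 1(a), $\langle x_j,\theta^+\rangle$ equals $-B\gamma$ when $\tau_j=0$, and is at least $B\gamma$ otherwise.

In each part, we show that a better guarantee would give a one-query test that distinguishes $F=0$ from $F\ge1/R$ with probability at least $2/3$. Such a test has advantage at least $0.95\cdot\frac23-\frac13=0.3$, contradicting Lemma 1(c). The stated bounds then follow from $m^C\ge12R/\gamma$.

**(i)** Use $n'=n$, and suppose that $\kappa\alpha\le B\gamma/(4R)$. In particular, $1\le\kappa\le B\gamma$.

If $F=0$, then $L_X(\theta^+)\le e^{-B\gamma}$ for both losses. The answer is then at most $\kappa e^{-B\gamma}+\alpha\le2\alpha$.

If $F\ge1/R$, then $L_X(\theta^+)\ge B\gamma/R\ge4\kappa\alpha$. The answer is then at least $3\alpha$. Thresholding the answer gives the test.

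**(ii)** Use $n'=\lfloor n/2\rfloor$. Append $n'$ copies of the last coordinate vector $e_d$, and one zero row if $n$ is odd. The mechanism remains private in the first $n'$ rows. The vector $e_d$ is orthogonal to those rows and to $\theta^+$.

Put $\beta=\gamma/(2R)$, and query the segment

$$\theta(\lambda)=\lambda\theta^+-(1-\lambda)B\beta\,e_d,\qquad0\le\lambda\le1.$$

Both losses satisfy $0\le\ell(s)-(-s)_+\le1$. The loss of the enlarged dataset at $\theta(\lambda)$ therefore exceeds

$$\frac{Bn'}n\big(\lambda\gamma F+(1-\lambda)\beta\big)$$

by an amount in $[0,1]$.

If $F=0$, every $\lambda\le1/2$ is worse than $\lambda=1$ by at least $B\beta/6-1$. If $F\ge1/R$, then $\gamma F\ge2\beta$, and every $\lambda>1/2$ is worse than $\lambda=0$ by at least $B\beta/6-1$. So when $\alpha<B\beta/6-1$, checking whether the returned $\lambda$ is at most $1/2$ gives the test.

**(iii)** Use $n'=n$. The fraction of rows misclassified by $\theta^+$ is exactly $F$. If $\alpha<1/(2R)$, comparing the estimate with $1/(2R)$ gives the test. ∎

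## References

- M. Abdalla, F. Bourse, A. De Caro, D. Pointcheval. Simple functional encryption schemes for inner products. *PKC*, 2015.
- S. Agrawal, B. Libert, D. Stehlé. Fully secure functional encryption for inner products, from standard assumptions. *CRYPTO*, 2016.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
- A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *JACM*, 2013.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
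- I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.
- J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.
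- P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- L. Kowalczyk, T. Malkin, J. Ullman, D. Wichs. Hardness of non-interactive differential privacy from one-way functions. *CRYPTO*, 2018.
- O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.
- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026a.
- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026b.
- Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
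- M. Pilanci, M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 2015.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- O. Sheffet. Differentially private ordinary least squares. *ICML*, 2017.
- J. Thaler, J. Ullman, S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.
- J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.
- J. Zhang, Z. Zhang, X. Xiao, Y. Yang, M. Winslett. Functional mechanism: regression analysis under differential privacy. *PVLDB*, 2012.
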